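# Sharp tuning and sparsity thresholds for penalized heterogeneity analysis with multi-source high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhong et al. (2023) integrate molecular and imaging variables in a finite mixture of regressions, using the minimax concave penalty (MCP) and a penalty on overlapping information. With $n$ subjects, $p+q$ covariates and $s$ nonzero parameters, they show that the oracle estimator is a local maximizer of their objective when the MCP level dominates $s/\sqrt n$. For sub-Gaussian covariates, we lower the required level to a multiple of $\sqrt{\log N/n}+s/n$, where $N=\max(n,p+q)$. We then show that the oracle estimator is the unique global maximizer, up to labels, for $s$ as large as a small multiple of $n^{2/3}$. Unimportant variables may be perfectly collinear with each other, and the overlap penalty may be smoothed or exact. Both thresholds are sharp up to constants. In a two-component normal mixture with $s$ above a large multiple of $n^{2/3}$, no tuning makes the global maximizer consistent in both selection and estimation, although an oracle local maximizer still exists.

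**Key words and phrases:** Data integration; Finite mixture of regressions; Global maximizer; Oracle property; Sharp threshold.

## 1. Introduction

Patients with the same diagnosis often fall into unobserved subgroups, in which biomarkers act differently on an outcome. The finite mixture of regressions (FMR) is a standard model for this situation. When the biomarkers come from several sources, such as gene expressions and pathology images, they are numerous and partly redundant. Zhong et al. (2023) address both features by combining MCP (Zhang, 2010) with a penalty on selecting correlated variables from different sources.

Their main theorem states that the oracle estimator is a strict local maximizer with probability tending to one. It requires $b_0\gg\lambda_1\gg s/\sqrt n$, where $b_0$ is the smallest signal and $\lambda_1$ is the MCP level. For bounded signals, this restricts the sparsity to $s=o(\sqrt n)$. The objective is also multimodal, and the theorem does not say whether its highest mode is the right one.

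Among other FMR studies, Khalili and Chen (2007) and Khalili and Lin (2013) obtain oracle local maximizers in fixed and slowly growing dimension. Städler et al. (2010) give high-dimensional oracle inequalities for the global $\ell_1$-penalized estimator. Wang et al. (2023) obtain the Euclidean rate $\sqrt{s\log p/n}\,\log n$ for a well-initialized penalized EM algorithm with two well-separated components. Khalili et al. (2026) prove selection consistency of a global maximizer with an overspecified number of components, in fixed dimension.

Outside mixtures, oracle results for concave penalties include Fan and Lv (2011), Fan et al. (2014), and Loh and Wainwright (2017). Global solutions are studied by Zhang and Zhang (2012) for least squares, and by Shen et al. (2012) for likelihoods under a Hellinger separation condition.

This article determines how far the oracle property of the integrated FMR estimator extends. First, the term $s/\sqrt n$ is replaced by $s/n$, which is shown to be necessary. Second, local optimality is strengthened to unique global optimality, without a sparsity constraint or an eigenvalue condition on the full design. Third, the global property is shown to end at $s\asymp n^{2/3}$, whereas the local property continues to nearly linear sparsity. To our knowledge, this separation has not been identified before.

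## 2. Methods

### 2.1 Integrated heterogeneity analysis

Let $(y_i,W_i)$, $i=1,\dots,n$, be independent copies of $(y,W)$. The row vector $W=(X,Z)$ contains $p$ molecular and $q$ imaging variables. With $K$ fixed and known, the model is
$$f(y;W,\theta)=\sum_{k=1}^K\mu_k\,g(y;W\vartheta_k,\sigma_k),\qquad \vartheta_k=(\alpha_k',\beta_k')',$$
where the link function is absorbed into $g$. The parameter $\theta$ consists of $\nu=(\mu_1,\dots,\mu_{K-1},\sigma_1,\dots,\sigma_K)'$ and $\vartheta_1,\dots,\vartheta_K$.

Put $N=\max(n,p+q)$ and fix $B\ge 2K$. The parameter space $\Theta$ is defined by $\mu_k\ge1/B$, $1/B\le\sigma_k\le B$ and $|\vartheta_{kj}|\le N^B$. The true value $\theta^0$ satisfies each of these bounds with a factor of two to spare.

The objective of Zhong et al. (2023) is
$$Q(\theta)=\sum_{i=1}^n\log f(y_i;W_i,\theta)-n\sum_{k,j}\rho(|\vartheta_{kj}|)-n\lambda_2R(\theta),\qquad R(\theta)=\sum_{k,j,l}c_{jl}\,\phi_\tau(\alpha_{kj})\phi_\tau(\beta_{kl}).$$
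Here $\rho(t)=\int_0^t(\lambda_1-x/\gamma)_+dx$ with $\gamma>0$ fixed, and $\phi_\tau(t)=1-e^{-t^2/\tau}$. The overlap weights $c_{jl}\in[0,1]$ may depend on the data in any way. We also allow $\tau=0$, with $\phi_0(t)=1(t\ne0)$. This is the exact overlap penalty, which they propose but do not analyze.

### 2.2 Statistical properties

Let $\mathcal S\neq\emptyset$ index the nonzero regression coefficients of $\theta^0$, and let $b_0=\min_{j\in\mathcal S}|\theta_j^0|$. Let $\mathcal C$ consist of $\mathcal S$ and the coordinates of $\nu$, and put $s=|\mathcal C|$. The other coordinates are called null. Write $\mathcal U_m$ for the set of vectors with at most $m$ nonzero null coordinates, and $\mathcal U=\mathcal U_0$.

For a direction $u=(u_\nu,u_1,\dots,u_K)$, define
$$Du=(u_\nu',Wu_1,\dots,Wu_K)'\in\mathbb R^{3K-1},\qquad \|u\|^2=E|Du|^2,$$
where $|\cdot|$ is the Euclidean norm. The density depends on $\theta$ only through $D\theta$. Let $\ell(v)$ be $-\log f$ evaluated at $D\theta^0+v$, and let $I=E\{D'\nabla^2\ell(0)D\}$. Collinearity is measured by
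$$\kappa(m)=\inf\{\|u\|^2/|u_{\mathcal S}|^2:\ u\in\mathcal U_m,\ u_{\mathcal S}\ne0\}.$$
Let $\kappa$ be a number with $0<\kappa\le\kappa(0)$. It may tend to zero.

For each important variable in a subgroup, consider the sum of its weights $c_{jl}$ over the important variables of the other source in that subgroup. Let $d$ be a nonrandom bound on all these sums, valid with probability tending to one. The choice $d=s$ is always valid. Define
$$\lambda_*=\sqrt{\frac{\log N}{n}}+\frac sn,\qquad \zeta=\sup_{t\ge b_0/\sqrt2}\phi_\tau'(t),\qquad \omega=\lambda_2d\zeta\sqrt{s/\kappa}.$$
The quantity $\omega$ bounds the bias caused by smoothing. It vanishes if $\tau=0$ or $d=0$.

Below, $C_0$ and $a\ge1$ are constants. The constant $A$ is sufficiently large, depending only on $K,B,\gamma,C_0,a$ and, in Theorem 3, the lower bounds in (C6). The conditions are as follows.

**(C1)** $EW_j^2\le1$ for all $j$, and $\|Wb\|_{\psi_2}\le C_0\{E(Wb)^2\}^{1/2}$ for all $b$.

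**(C2)** On $|v|\le r_0=1/(BK)$, $\ell$ has three continuous derivatives. Their operator norms are bounded there by $M=M(y,W)\ge1$, where $\Pr(M>t)\le2\exp(-t^{1/a}/C_0)$. Also $E\{\nabla\ell(0)\mid W\}=0$.

**(C3)** $u'Iu\ge\|u\|^2/C_0$ for $u\in\mathcal U$.

**(C4)** $\{(s+\log N)/n+s\omega^2\}(\log n)^{2a+3}\to0$.

**(C5)** $\lambda_1\ge A(\lambda_*+\omega)$ and $\sqrt\kappa\,b_0\ge A\lambda_1$.

Conditions (C1)–(C3) are quantitative versions of the usual regularity conditions. They involve tail bounds and are not implied by the moment conditions of Zhong et al. (2023). Condition (C4) permits both $s$ and $\log N$ to be linear in $n$ up to logarithms. When $d$ and $1/\kappa$ are bounded, the condition on $\lambda_2$ in that paper gives $\omega=o(\sqrt{s/n})$. Its conditions on $\lambda_1$ then imply (C5).

Let $\tilde Q$ be the restriction to $\mathcal U$ of $\sum_i\log f(y_i;W_i,\theta)-n\lambda_2R(\theta)$.

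**Theorem 1:** Under (C1)–(C5), with probability tending to one, $\tilde Q$ has a strict local maximizer $\hat\theta$ satisfying
$$\max_{j\in\mathcal S}|\hat\theta_j-\theta^0_j|\le C(\lambda_*+\omega)/\sqrt\kappa .$$
Moreover, $\|\hat\theta-\theta^0\|=O_p(\sqrt{s/n}+\omega)$.

**Theorem 2:** Under (C1)–(C5), the probability that the oracle estimator $\hat\theta$ is a strict local maximizer of $Q$ tends to one.

All proofs are in Appendix A. For illustration, take $\omega=0$, $\kappa\asymp1$ and $s\le\sqrt{n\log N}$. Signals of order $\sqrt{\log N/n}$ then suffice, as in homogeneous linear regression.

To compare $\hat\theta$ with distant parameters, let
$$H^2(\theta)=E\int\{f^{1/2}(y;W,\theta)-f^{1/2}(y;W,\theta^0)\}^2dy.$$
In the next condition, $\nu$ stays within its bounds and the regression coefficients are unrestricted.

**(C6)** The function $\ell$ is twice continuously differentiable, $\ell(v)\ge\ell(0)-M$, and $|\nabla\ell(v)|\le M(1+|v|)^a$. Its Hessian in the last $K$ arguments has all eigenvalues at most $C_0$. The inequality in (C3) holds for all $u$. For each $\varepsilon>0$, $H^2(\theta)$ is bounded away from zero, uniformly in $n$, over those $\theta$ whose relabelings all have $\|\cdot\|$-distance at least $\varepsilon$ from $\theta^0$.

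**(C7)** $s\lambda_1^2\le1/A$, $\lambda_2d\le\lambda_1^2$, $\kappa\le\kappa(As)$, and $s\log N(\log n)^{2a+3}/n\to0$.

**Theorem 3:** Under (C1)–(C7), with probability tending to one, the global maximizers of $Q$ over $\Theta$ are exactly $\hat\theta$ and its relabelings.

With $\lambda_1\asymp\lambda_*$, the first part of (C7) allows $s\le cn^{2/3}$. The condition on $\kappa$ asks only that combinations of important variables not be reproduced by other variables. Null variables may duplicate one another. Suppose, for example, that a null imaging feature has correlation $\varrho$ with an important gene in an otherwise orthonormal design. Then $\kappa=1-\varrho^2$. For $\omega=0$, the required $\lambda_1$ is unchanged and the required signal is multiplied by $(1-\varrho^2)^{-1/2}$.

The likelihood conditions can be verified for normal mixtures.

**Proposition 1:** Let $g(y;\eta,\sigma)$ be the $N(\eta,\sigma^2)$ density, and let (C1) hold. Suppose that:

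- $E\{W(\vartheta^0_k-\vartheta^0_l)\}^2$ is bounded away from zero for $k\ne l$;
- $\Pr(|Wb|\le t)\to0$ as $t\to0$, uniformly over $n$ and $b$ with $E(Wb)^2=1$.

Then (C2), (C3) and (C6) hold with $a=6$ and a suitable $C_0$.

This covers centered normal covariates with any correlation matrix. The separation between subgroups may be any positive constant or may diverge.

## 3. Sharpness

Let $f_x$ be the density of $\frac12N(x,1)+\frac12N(-x,1)$, and define
$$\Psi(x)=\frac12\int\frac{\partial^2}{\partial t^2}\{t\tanh(xt)\}\,f_x(t)\,dt=x\int\operatorname{sech}^2(xt)\{1-xt\tanh(xt)\}f_x(t)\,dt.$$
By dominated convergence, $\Psi(x)/x\to1$ as $x\to0$.

Take $p\ge\max(n,q)$. Let $X_1,X_2,G_1,\dots,G_{s_1}$ and $\varepsilon$ be independent standard normal variables. Set
$$V^2=1+\tfrac12\operatorname{sgn}\{X_2\Psi(X_1)\},\qquad X_{2+j}=VG_j\ \ (j\le s_1),\qquad y=\pm X_1+\sum_{j=1}^{s_1}X_{2+j}+\varepsilon,\tag{3.1}$$
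where $V>0$ and the sign is an independent fair coin. All remaining entries of $X$ and $Z$ are further independent standard normal variables.

We fit a two-component normal FMR with unknown proportions and variances. Here $s=2s_1+5$, the covariance of $W$ is the identity, $b_0=\kappa(m)=1$, and $d=\omega=0$. The oracle estimator does not depend on the tuning parameters.

**Theorem 4:** Model (3.1) satisfies (C1)–(C3) and (C6). Suppose that $(s+\log N)(\log n)^{21}/n\to0$. There are constants $c,C>0$ such that the following hold with probability tending to one, simultaneously for all $\lambda_1,\lambda_2,\tau\ge0$.

(a) If $\lambda_1\le c\lambda_*$, then $\hat\theta$ is not a local maximizer of $Q$.

(b) If $s\ge Cn^{2/3}$, then no global maximizer $\theta$ of $Q$ over $\Theta$ has both the true support and $\|\theta-\theta^0\|\le c$. The same holds if MCP is replaced by any nondecreasing $\rho$ that vanishes at zero and is constant on $[1/2,\infty)$.

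Part (b) includes data-driven tuning and best subset selection with any price per coefficient. It arises from two incompatible demands. Fitting $s$ parameters creates a score of order $s/n$ at a null coefficient, so the price per coefficient must be at least of order $(s/n)^2$. On the other hand, erasing all coefficients of one subgroup costs only $O(1)$ in average log-likelihood, because the other subgroup can absorb its subjects. The price must therefore be $O(1/s)$. Both demands can be met only if $s^3=O(n^2)$.

## 4. Discussion

For the integrated FMR objective, we have identified the order of the smallest valid MCP level. We have also identified the order of the largest sparsity at which the global maximizer is guaranteed to have the oracle property. Between $n^{2/3}$ and nearly linear sparsity, a correct local maximizer exists but need not be the highest one. Choosing among EM runs by their objective values is thus not justified in general in that range.

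Sharpness refers to the class of models covered by the conditions, and particular designs may allow more. We do not claim that the logarithmic factors in (C4) and (C7), or the restrictions on $\lambda_2$, are optimal. The results describe maximizers and do not guarantee that an algorithm finds them. Unknown $K$ and vanishing separation are not treated.

## Appendix A

Write $\mathbb P_n$ for the sample average, and put
$$L(\theta)=-\mathbb P_n\log f,\qquad \operatorname{pen}(\theta)=\sum_{k,j}\rho(|\vartheta_{kj}|),\qquad F=-Q/n,\qquad \hat I=\nabla^2L(\theta^0).$$
Also put
$$r^2=(s+\log n)/n,\qquad T=(10C_0\log n)^a,\qquad \delta=1/(T\log n).$$
The constants $c,C$ may change between lines and do not depend on $A$. Random bounds hold with probability tending to one. Vectors with $\|u\|=0$ satisfy $D_iu=0$ almost surely, so nets are taken modulo these vectors. The unit ball or sphere of a $k$-dimensional space has an $\epsilon$-net of size at most $(3/\epsilon)^k$.

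Let $m\ge1$ be an integer with $(s+m\log N)(\log n)^{2a+3}/n\to0$. We use $m=1$ except in Step 2 of the proof of Theorem 3.

### Preliminary results

By (C2), the event $\Omega=\{\max_iM_i\le T\}$ has probability at least $1-2n^{-9}$.

**Lemma 1:** Suppose that $|\xi|\le MU_1U_2$, where $U_1,U_2$ have bounded sub-Gaussian norms. For $1\le x\le n/T^2$,
$$\Pr\big(\Omega\cap\{|\mathbb P_n\xi-E\xi|>C\sqrt{x/n}\}\big)\le2e^{-x}.$$

*Proof.* Let $\bar\xi=\xi1(M\le T)$. The Cauchy–Schwarz inequality gives $|E\xi-E\bar\xi|\le Cn^{-5}$ and, for $k\ge2$,
$$E|\bar\xi|^k\le T^{k-2}(EM^4)^{1/2}(E|U_1U_2|^{2k})^{1/2}\le Ck!(CT)^{k-2}.$$
Under this moment bound, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives $|\mathbb P_n\bar\xi-E\bar\xi|\le C(\sqrt{x/n}+Tx/n)$ with probability at least $1-2e^{-x}$. ∎

Nets of $\mathcal U$, together with (C1) and Lemma 1, give
$$\max_i|D_iu|\le C\sqrt n\,r\|u\|,\qquad |u'\nabla L(\theta^0)|\le Cr\|u\|\qquad(u\in\mathcal U).\tag{A.1}$$
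The set $\mathcal U_k$ is a union of at most $(KN)^k$ subspaces of dimension at most $s+k$. Apply Lemma 1 on their $1/4$-nets, with $x=C(s+k\log N)$. The failure probabilities have sum $o(1)$ over $k$. Thus, for all $1\le k\le m$ and $u,w\in\mathcal U_k$,
$$|w'(\hat I-I)u|\le C\sqrt{(s+k\log N)/n}\,\|w\|\|u\|,\qquad \mathbb P_nM|Du|^2\le C\|u\|^2.\tag{A.2}$$

We next modify the loss away from the truth. Let $\ell^{q}$ be the second-order Taylor polynomial of $\ell$ at zero. Let $\chi$ be a smooth function equal to one on the unit ball and zero outside the ball of radius two. Define
$$\tilde\ell(v)=\ell^q(v)+\chi(v/\delta)\{\ell(v)-\ell^q(v)\},\qquad \tilde L(u)=\mathbb P_n\tilde\ell(Du).$$
Then $\tilde\ell=\ell$ on $|v|\le\delta$. For $j\le2$, the $j$th derivative of $\ell-\ell^q$ is at most $M|v|^{3-j}$ on $|v|\le 2\delta$. The product rule therefore gives, for all $v$,
$$\|\nabla^2\tilde\ell(v)-\nabla^2\ell(0)\|_{\rm op}\le CM\min(|v|,\delta).\tag{A.3}$$
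Since $T\delta\to0$, (A.2) shows that the Hessian of $\tilde L$ on $\mathcal U$ is uniformly $I+o(1)$, relative to $\|\cdot\|$. Hence $\tilde L$ is strongly convex there. Let $\tilde u$ be its minimizer on $\mathcal U$.

**Lemma 2:** We have $\|\tilde u\|\le Cr$, $\max_i|D_i\tilde u|\le Cr\sqrt{\log n}=o(\delta)$, and $\mathbb P_nM|D\tilde u|^4\le Cr^4$.

*Proof.* The first bound follows from (A.1) and strong convexity.

For the second, we use the leave-one-out method (El Karoui et al., 2013; Ma et al., 2020). Let $u^{(i)}$ minimize $n^{-1}\sum_{j\ne i}\tilde\ell_j(D_ju)$ over $\mathcal U$ if this function is strongly convex, and let $u^{(i)}=0$ otherwise. Then $u^{(i)}$ is independent of subject $i$.

By (A.1), deleting one subject changes the Hessian by at most $CTr^2=o(1)$ and the gradient at zero by at most $CTr/\sqrt n$. Thus $\max_i\|u^{(i)}\|\le Cr$. Independence, (C1) and a union bound give $\max_i|D_iu^{(i)}|\le Cr\sqrt{\log n}$.

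On $\mathcal U$, the gradient of $\tilde L$ at $u^{(i)}$ is $n^{-1}D_i'\nabla\tilde\ell_i(D_iu^{(i)})$. Strong convexity gives $\|\tilde u-u^{(i)}\|\le CTr/\sqrt n$. Hence $|D_i(\tilde u-u^{(i)})|\le CTr^2=o(r)$. Condition (C4) gives $r\sqrt{\log n}=o(\delta)$.

For the third bound, let $\xi_u=M\min(|Du|^2,\log n)^2/\log n$ for $u\in\mathcal U$ with $\|u\|\le1$. Then $\xi_u\le M|Du|^2$ and $E\xi_u\le C/\log n$. Apply Lemma 1 on an $n^{-2}$-net with $x=Cs\log n$, and bound the discretization error by (A.1). This gives
$$\sup_u\mathbb P_n\xi_u\le C/\log n+C\sqrt{s\log n/n}\le C/\log n.$$
At $u=\tilde u/(Cr)$ the truncation is inactive, which proves the claim. ∎

**Lemma 3:** For $k\le m$ and $w\in\mathcal U_k$, we have $|w'\nabla\tilde L(\tilde u)|\le C\sqrt k\,\lambda_*\|w\|$. Also $\max_{j\in\mathcal S}|\tilde u_j|\le C\lambda_*/\sqrt\kappa$.

*Proof.* The case $k=0$ is stationarity. For $k\ge1$ and $h\in\mathcal U_k$, (A.3) gives
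$$|h'\nabla\tilde L(\tilde u)-h'\nabla L(\theta^0)-h'I\tilde u|\le|h'(\hat I-I)\tilde u|+C\,\mathbb P_nM|Dh||D\tilde u|^2.$$
By the Cauchy–Schwarz inequality, (A.2) and Lemma 2, the last term is at most $Cr^2\|h\|$. Since $r^2\le\lambda_*$, (A.2) yields
$$|h'\nabla\tilde L(\tilde u)-h'\nabla L(\theta^0)-h'I\tilde u|\le C\sqrt k\,\lambda_*\|h\|.\tag{A.4}$$

Define $\Pi w\in\mathcal U$ by requiring $(w-\Pi w)'Iu=0$ for all $u\in\mathcal U$. Conditions (C1)–(C3) give $\|\Pi w\|\le C\|w\|$. The vector $h=w-\Pi w$ depends only on the null coordinates of $w$. It therefore lies in one of at most $(KN)^k$ fixed subspaces of dimension at most $k$. Lemma 1 on their nets gives
$$|h'\nabla L(\theta^0)|\le C\sqrt{k\log N/n}\,\|h\|.$$
As $h'I\tilde u=0$ and $h'\nabla\tilde L(\tilde u)=w'\nabla\tilde L(\tilde u)$, the first claim follows from (A.4).

For $j\in\mathcal S$, define $h_j\in\mathcal U$ by $h_j'Iu=\sqrt\kappa\,u_j$ for all $u\in\mathcal U$. Then $\|h_j\|\le C_0$ and $h_j'\nabla\tilde L(\tilde u)=0$. Lemma 1 gives $\max_j|h_j'\nabla L(\theta^0)|\le C\sqrt{\log N/n}$. Now apply (A.4) with $k=1$. ∎

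### Proof of Theorem 1

For $t>0$, differentiation gives $\phi_\tau'(t)\le1/t$ and $|\phi_\tau''(t)|\le C\phi_\tau'(0.8t)/t$. Consequently, on $|x|,|z|\ge0.9b_0$, the function $\Phi(x,z)=\phi_\tau(x)\phi_\tau(z)$ satisfies
$$|\partial_x\Phi|,\ |\partial_z\Phi|\le\zeta\le\sqrt2/b_0,\qquad\|\nabla^2\Phi\|_{\rm op}\le C\zeta/b_0.\tag{A.5}$$

Consider the ball $\{u\in\mathcal U:\|u-\tilde u\|\le\sqrt\kappa\,b_0/40\}$. By Lemma 3 and (C5), its points satisfy $\max_{j\in\mathcal S}|u_j|\le b_0/20$. By (A.5), the gradient of $\lambda_2R(\theta^0+u)$ on this ball has dual norm at most $\omega$. Its Hessian has norm at most
$$\frac{C\lambda_2d\zeta}{\kappa b_0}\le \frac{C\omega}{\sqrt\kappa\,b_0}\le \frac C{A^2}.$$
Thus $\tilde L(u)+\lambda_2R(\theta^0+u)$ is strongly convex on the ball. Comparison with $\tilde u$ shows that its minimizer $\hat u$ satisfies $\|\hat u-\tilde u\|\le C\omega$. In particular, $\hat u$ is interior.

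By (A.1), (C4) and Lemma 2, $\max_i|D_i\hat u|=o(\delta)$. Hence $\tilde L(u)=L(\theta^0+u)$ near $\hat u$, and $\hat\theta=\theta^0+\hat u\in\Theta$ is a strict local maximizer of $\tilde Q$.

The coordinatewise bound follows from Lemma 3. The squared dual norm of $\nabla L(\theta^0)$ on $\mathcal U$ has expectation $O(s/n)$. Therefore $\|\tilde u\|=O_p(\sqrt{s/n})$, which gives the last assertion. ∎

### Proof of Theorem 2

Define
$$\Lambda(w)=w'\nabla L(\hat\theta)+\lambda_2w_{\mathcal S}'\nabla_{\mathcal S}R(\hat\theta).$$
This linear form vanishes on $\mathcal U$. By (A.2) and (A.3), $|w'\{\nabla\tilde L(\hat u)-\nabla\tilde L(\tilde u)\}|\le C\omega\|w\|$ on $\mathcal U_m$. Lemma 3, (A.5) and (C5) therefore give
$$|\Lambda(w)|\le(C/A)\sqrt k\,\lambda_1\|w\|\qquad\text{if }w\in\mathcal U_k,\ k\le m,\ \kappa|w_{\mathcal S}|^2\le\|w\|^2.\tag{A.6}$$
In particular, every null partial derivative of $L$ at $\hat\theta$ is at most $\lambda_1/4$ in absolute value. By continuity, the bound $\lambda_1/2$ holds in a neighborhood.

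For $\theta$ near $\hat\theta$, let $\bar\theta$ be obtained by setting its null coordinates to zero. We have $R(\theta)\ge R(\bar\theta)$, and $\rho(t)\ge3\lambda_1t/4$ for small $t$. Thus
$$F(\theta)\ge F(\bar\theta)+\frac{\lambda_1}4\sum_{j\notin\mathcal C}|\theta_j|.$$
Since $0.9b_0>\gamma\lambda_1$, the MCP term is constant near $\hat\theta$ within $\mathcal U$. Theorem 1 gives $F(\bar\theta)>F(\hat\theta)$ unless $\bar\theta=\hat\theta$. The two inequalities prove the theorem. ∎

### Proof of Theorem 3

Put
$$P(u)=\sum_{j\notin\mathcal C}\min(\lambda_1|u_j|,\lambda_1^2),\qquad \mathcal N^2=\mathcal N(u)^2=\|u\|^2+P(u).$$
Note that $\rho(t)\ge c\min(\lambda_1t,\lambda_1^2)$.

We transfer bounds from sparse vectors to general ones by Maurey's sampling argument, as in Oliveira (2016). Let $u^-$ be the part of $u$ on the null coordinates with $|u_j|\le\lambda_1$. Let $b$ be its $\ell_1$ norm, and let $e_j$ be the coordinate vectors. If $b>0$, replace $u^-$ by the average of $\lceil b/\lambda_1\rceil$ independent vectors, each equal to $b\operatorname{sgn}(u_j)e_j$ with probability $|u^-_j|/b$. Call the result $u^\circ$, with $u^\circ=u$ if $b=0$. Write $E^\circ$ for expectation over this sampling.

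Since $b^2/\lceil b/\lambda_1\rceil\le P(u)$, we have
$$E^\circ u^\circ=u,\qquad u^\circ_{\mathcal C}=u_{\mathcal C},\qquad u^\circ\in\mathcal U_{\lfloor P(u)/\lambda_1^2\rfloor+1},\qquad E^\circ\|u^\circ\|^2\le\mathcal N^2.\tag{A.7}$$
For the same reason, every symmetric matrix $G$ satisfies
$$|E^\circ u^{\circ\prime}Gu^\circ-u'Gu|\le2P(u)\max_{j,l}|G_{jl}|.\tag{A.8}$$

**Lemma 4:** Assume (C1)–(C6). For each $\eta>0$ there is $r_1>0$ such that, with probability tending to one,
$$L(\hat\theta+u)-L(\hat\theta)-u'\nabla L(\hat\theta)\ge\tfrac12u'Iu-\eta\mathcal N^2$$
whenever $\hat\theta+u\in\Theta$, $P(u)\le(m-1)\lambda_1^2$ and $\mathcal N\le r_1$.

*Proof.* Fix $t\ge1$. For $\|w\|=1$,
$$EM(|Dw|-t)_+^2\le EM|Dw|^4/t^2\le C/t^2.$$
Apply Lemma 1 on $1/n$-nets of the unit spheres in $\mathcal U_m$, with $x=C(s+m\log N)\log n$. By (A.2), the square root of the corresponding sample average is $C$-Lipschitz in $w$ on each subspace. Homogeneity then gives
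$$\mathbb P_nM(|Dw|-t\|w\|)_+^2\le C\|w\|^2/t^2\qquad(w\in\mathcal U_m).$$
Since $u^\circ\in\mathcal U_m$, Jensen's inequality, (A.2), (A.7) and (A.8) yield
$$\mathbb P_nM|Du|^2\le C\mathcal N^2,\qquad\mathbb P_nM(|Du|-t\mathcal N)_+^2\le C\mathcal N^2/t^2,\qquad|u'(\hat I-I)u|\le o(1)\mathcal N^2.$$

For $|\hat v|\le\delta$, we claim that
$$\ell(\hat v+v)-\ell(\hat v)-v'\nabla\ell(\hat v)\ge\tfrac12v'\nabla^2\ell(0)v-CM|v|^2\{\delta+\min(|v|,1)\}.$$
If $|v|\le r_0/2$, this is Taylor's theorem. Otherwise, (C2) and (C6) bound the left side below by $-2M-M|v|$, which suffices.

Take $\hat v=D_i\hat u$ and $v=D_iu$, average over $i$, and use
$$|v|^2\min(|v|,1)\le2t\mathcal N|v|^2+4(|v|-t\mathcal N)_+^2.$$
The total error is at most $C\{o(1)+t\mathcal N+t^{-2}\}\mathcal N^2$. Choose $t$ large and then $r_1$ small. ∎

Now let $\theta\in\Theta$ satisfy $F(\theta)\le F(\hat\theta)$. We show that it is a relabeling of $\hat\theta$.

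*Step 1: Localization.* We use a randomized cover in the manner of Barron et al. (2008). Let $\epsilon=\sqrt{\log N/n}$. Form a grid by placing $\nu$ on an $N^{-C}$-net of its range and each coefficient in $\epsilon\mathbb Z\cap[-N^B-1,N^B+1]$. At most $N^{C(k+1)}$ grid points have $k$ nonzero coefficients.

For each grid point $\theta^\circ$,
$$E\exp[-n\{L(\theta^\circ)-L(\theta^0)\}/2]=\{1-H^2(\theta^\circ)/2\}^n\le e^{-nH^2(\theta^\circ)/2}.$$
Markov's inequality and a union bound give, simultaneously on the grid,
$$L(\theta^\circ)-L(\theta^0)\ge H^2(\theta^\circ)-C\epsilon^2\{k(\theta^\circ)+1\},\tag{A.9}$$
where $k(\theta^\circ)$ is the number of nonzero coefficients.

By (A.2), $|W_{ij}|\le C\sqrt n$. The gradient bound in (C6) then shows that rounding $\nu$ to a sufficiently fine net changes $L(\theta)$ by at most $1/n$. Next, round each coefficient of $\theta$ independently and without bias to a neighboring multiple of $\epsilon$. This gives a random grid point $\theta^\circ$.

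Put $\Gamma=\sum_{k,j}\min(\epsilon|\vartheta_{kj}|,\epsilon^2)$. The rounding variances sum to at most $\Gamma$, and $\epsilon^2E^\circ k(\theta^\circ)\le\Gamma$. The Hessian bound in (C6), together with $\mathbb P_nW_j^2\le C$ and $EW_j^2\le1$, gives
$$E^\circ L(\theta^\circ)\le L(\theta)+C\Gamma+1/n,\qquad E^\circ\|\theta^\circ-\theta\|^2\le\Gamma+1/n.$$
Condition (C5) gives $\Gamma\le C\operatorname{pen}(\theta)/A$. The construction of $\hat u$ and (C7) give
$$F(\hat\theta)\le L(\theta^0)+\lambda_2ds+\gamma s\lambda_1^2/2\le L(\theta^0)+Cs\lambda_1^2.$$
Averaging (A.9) and using $R\ge0$, we conclude that
$$E^\circ\{H^2(\theta^\circ)+\|\theta^\circ-\theta\|^2\}+\operatorname{pen}(\theta)\le Cs\lambda_1^2\le C/A.$$

Some realization of $\theta^\circ$ therefore has both terms in braces at most $C/A$. By (C6), a relabeling of $\theta$ is within any prescribed distance of $\theta^0$, provided $A$ is large enough. Relabeling does not change $F$. Hence, for any prescribed $r_1>0$, we may assume that $u=\theta-\hat\theta$ satisfies
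$$P(u)\le C_1s\lambda_1^2,\qquad\mathcal N\le r_1,$$
where $C_1$ does not depend on $A$.

*Step 2: Comparison with the oracle estimator.* Take $m=\lceil C_1s\rceil+1\le As$, which is permitted by (C7). Then $\kappa|w_{\mathcal S}|^2\le\|w\|^2$ on $\mathcal U_m$, and (A.7) gives $\kappa|u_{\mathcal S}|^2\le\mathcal N^2$. We bound three terms.

First consider $\Lambda(u)$. If $P(u)<\lambda_1^2$, the null part of $u$ has $\ell_1$ norm $P(u)/\lambda_1$, and we apply (A.6) to each null coordinate. Otherwise, $u^\circ$ has at most $2P(u)/\lambda_1^2$ nonzero null coordinates, and we apply (A.6) in $\Lambda(u)=E^\circ\Lambda(u^\circ)$. In both cases,
$$|\Lambda(u)|\le(C/A)\mathcal N^2.$$

Second, the MCP term at $j\in\mathcal S$ can decrease only if $|u_j|>b_0/20$, and then by at most $\gamma\lambda_1^2/2$. The total decrease is at most
$$C\lambda_1^2|u_{\mathcal S}|^2/b_0^2\le(C/A^2)\mathcal N^2.$$

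Third, consider a pair $j,l\in\mathcal S$ appearing in $R$. The first-order Taylor remainder of $\Phi$ at $(\hat\theta_j,\hat\theta_l)$ is at most $C(u_j^2+u_l^2)/b_0^2$ in absolute value. If both increments are at most $b_0/20$, this follows from the Hessian bound in (A.5). Otherwise, it follows from the gradient bound and $0\le\Phi\le1$. Pairs involving a null coordinate contribute nonnegative terms that vanish at $\hat\theta$. Therefore
$$\lambda_2\{R(\theta)-R(\hat\theta)-u_{\mathcal S}'\nabla_{\mathcal S}R(\hat\theta)\}\ge-C\lambda_2d\,|u_{\mathcal S}|^2/b_0^2\ge-(C/A^2)\mathcal N^2.$$

The MCP terms at the null coordinates sum to at least $cP(u)$. Combining these bounds with Lemma 4 gives
$$0\ge F(\theta)-F(\hat\theta)\ge\frac{\|u\|^2}{2C_0}+cP(u)-(\eta+C/A)\mathcal N^2.$$
Choose $\eta$ small, then $r_1$ from Lemma 4, and finally $A$ large. The inequality forces $\mathcal N=0$. Thus $u\in\mathcal U$ and $\|u\|=0$, which gives $u=0$ because $\kappa>0$. ∎

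### Proof of Proposition 1

*Derivative bounds.* Write $\ell=-\log\sum_ke^{a_k}$, where $e^{a_k}=\mu_kg(y;\eta_k,\sigma_k)$. Let $z_k=y-\eta_k$ and $\pi_k=e^{a_k}/f$. Every derivative of $a_k$ of fixed order is bounded by $C(1+z_k^2)$. Also
$$\pi_k\le\min\{1,\ C\exp(-cz_k^2+C\min_lz_l^2)\},$$
so that $\sum_k\pi_k(1+z_k^2)^j\le C(1+\min_lz_l^2)^j$ for fixed $j$.

A $j$th derivative of $\ell$ is a sum of products of $\pi$-averages of products of derivatives of the $a_k$, with total order $j$. Put $\bar\varepsilon=\min_k|y-W\vartheta_k^0|$, which is bounded by the absolute regression error. Then
$$\|\nabla^j\ell(v)\|_{\rm op}\le C(1+\bar\varepsilon+|v|)^{2j}\qquad(1\le j\le4).\tag{A.10}$$

Take $M=C(1+\bar\varepsilon)^6$. We have $\ell(v)\ge-C$ and $\ell(0)\le C(1+\bar\varepsilon^2)$. The Hessian in $\eta$ equals $\operatorname{diag}(\pi_k/\sigma_k^2)$ minus a covariance matrix, so its eigenvalues are at most $B^2$. The score and information identities follow by differentiation under the integral sign. This proves (C2) and the bounds on $\ell$ in (C6).

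*Information.* Normal densities with distinct mean–variance pairs are linearly independent over polynomials. This follows by comparing their tails as $y\to\infty$, as in Teicher (1963).

Fix $t>0$, and consider univariate mixtures whose means differ pairwise by at least $t$. We claim that their information matrices have smallest eigenvalue at least some $c(t)>0$. If not, there are such mixtures and unit directions $v$ with $\int(\partial_vf)^2/f\to0$, and hence $\int|\partial_vf|\to0$.

Pass to a subsequence on which $v$ and $\nu$ converge, and all differences of means converge in $[-\infty,\infty]$. Center $y$ at the mean of a component whose limiting perturbation is nonzero. Components at infinite distance vanish pointwise. Fatou's lemma then gives a nontrivial polynomial relation among the remaining densities, a contradiction.

By separation and anti-concentration, the event $\mathcal E$ that two true means differ by less than $t$ has arbitrarily small probability for small $t$. Condition (C1) then gives $E|Du|^21_{\mathcal E}\le C\|u\|^2\Pr(\mathcal E)^{1/2}\le\|u\|^2/2$. Hence $u'Iu\ge c(t)\|u\|^2/2$ for all $u$.

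*Identifiability.* Consider a sequence of univariate mixtures with $t$-separated means. Suppose that their Hellinger distances from a second sequence of $K$-component mixtures tend to zero. Pass to a subsequence as above, now using all $2K$ means, and center at each mean of the first mixture in turn. Fatou's lemma and linear independence show that each of its components is matched in mean, variance and total weight by components of the second mixture. No component can match two separated means, so the matching is a bijection.

Consequently, for any $\varepsilon>0$, a sufficiently small $H^2(\theta)$ has the following implication. With probability at least $1/2$ over $W$, some permutation matches all means, scales and weights of $\theta$ to those of $\theta^0$ within $\varepsilon$. One fixed permutation does so with probability at least $1/(2K!)$. For that permutation, anti-concentration gives $E\{W(\vartheta_k-\vartheta_k^0)\}^2\le C\varepsilon^2$ for every $k$. Thus $\|\theta-\theta^0\|\le C\varepsilon$ after relabeling. ∎

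### Proof of Theorem 4

We have $EV^2=1$ and $1/2\le V^2\le3/2$. Thus $W$ has identity covariance and satisfies (C1).

To check anti-concentration, let $b$ be a unit vector and let $b_G$ be its part on $X_3,\dots,X_{2+s_1}$. If $|b_G|\ge\sqrt t$, condition on everything except $G=(G_1,\dots,G_{s_1})$ to obtain $\Pr(|Wb|\le t)\le C\sqrt t$. Otherwise, for $t\le1/2$, the rest of $Wb$ is normal with variance at least $1/2$ and is independent of $G$. On $\{|Wb|\le t\}$ its absolute value is at most $t+2|Gb_G|$, which gives the same bound.

Proposition 1 therefore applies. We enlarge the envelope to $M=C(1+\bar\varepsilon+|X_2|)^9$ and take $a=9$. By (A.10), it also bounds $|X_2|$ times the derivatives of $\ell$ of orders one to four on $|v|\le r_0$. Lemmas 1–4 apply with $m=1$ and $\lambda_1=A\lambda_*$, and $\hat\theta=\theta^0+\tilde u$.

*Step 1: A null score of order $s/n$.* Suppose that $s/\sqrt n\to\infty$, so that $r^2\asymp s/n$. Label as component 1 the component with coefficient $+1$ on $X_1$. Let $\hat g$ be the derivative of $L$ at $\hat\theta$ with respect to the null coefficient $\alpha_{12}$ of $X_2$. We show that
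$$\hat g\ge cs/n.\tag{A.11}$$
The calculation is a growing-dimension version of the bias expansion of Cox and Snell (1968).

In this step, $D$ and $I$ are restricted to $\mathcal U$, and derivatives of $\ell$ are taken at zero. Let $e$ be $X_2$ times the coordinate vector of $\eta_1$. Define
$$\xi=D'\nabla^2\ell\,e,\qquad z=-I^{-1}D'\nabla\ell,\qquad u'\mathbf Bu=E\nabla^3\ell[e,Du,Du],$$
with $\mathbf B$ symmetric. Then $\|\mathbf B\|_{\rm op}\le C$, $Ez=0$ and $Ezz'=I^{-1}$.

The derivatives of $\ell$ depend only on $X_1$ and $\tilde y=y-\sum_{j\le s_1}X_{2+j}$. The variables $X_2$ and $G$ are centered, and are independent of each other and of $(X_1,\tilde y)$. Hence $E\xi=0$ and $|\mathbb P_n\xi|=O_p(r)$.

Since $\nabla^2\tilde L=I+o(1)$, we have $\tilde u=\mathbb P_nz+o_p(r)$. By Lemma 1 and a net, the sample version of $\mathbf B$ differs from it by $o(1)$ in operator norm. The remainder in the second-order expansion of $\hat g$ is at most $\mathbb P_nM|D\tilde u|^3\le C\delta r^2$. The constant term is $O_p(n^{-1/2})=o_p(s/n)$. With $\xi^*=\xi+\mathbf Bz/2$, it follows that
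$$\hat g=(\mathbb P_n\xi^*)'(\mathbb P_nz)+o_p(s/n).$$

The vectors $\xi^*$ and $z$ are centered, their covariance matrices have bounded operator norm, and $E|\xi^*|^4+E|z|^4\le Cs^2$. In the double sum above, the off-diagonal part therefore has second moment $O(s/n^2)$. The diagonal part has variance $O(s^2/n^3)$. Thus
$$\hat g=n^{-1}E\xi^{*\prime}z+o_p(s/n).$$

Put $\Xi=DI^{-1}D'$, which is a function of $W$. Using $\nabla\ell\nabla\ell'-\nabla^2\ell=\nabla^2f/f$ and $\int\nabla^3f\,dy=0$, we obtain
$$E\xi^{*\prime}z=-\tfrac12E\operatorname{tr}\{\Xi\,\partial_e(\nabla\ell\nabla\ell'-\nabla^2\ell)\}=\tfrac12E\int\operatorname{tr}(\Xi\nabla^2f)\,\partial_e\log f\,dy.$$

Let $\psi=(\psi_1,\psi_2)'$ be the score for the two means. Explicitly,
$$\psi_1(\tilde y)=\tfrac12(\tilde y-X_1)\{1+\tanh(X_1\tilde y)\},\qquad\psi_2(\tilde y)=-\psi_1(-\tilde y).$$
The matrix $I$ is block diagonal. One fixed block corresponds to $\nu$ and the two coefficients of $X_1$, and it contributes $O(1)$ to $E\xi^{*\prime}z$. The other $s_1$ blocks all equal $J=E(V^2\psi\psi')$. By symmetry, the two diagonal entries of $J^{-1}$ have a common value $j_0>0$, which does not depend on $n$.

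The Hessian of $f$ in the two means is diagonal, with trace $f''_{X_1}(\tilde y)$. The even part of $\psi_1$ is $\{\tilde y\tanh(X_1\tilde y)-X_1\}/2$. Two integrations by parts give $\int f''_{X_1}\psi_1=\Psi(X_1)$. Since $\partial_e\log f=X_2\psi_1$,
$$E\xi^{*\prime}z=\tfrac12s_1j_0E\{V^2X_2\Psi(X_1)\}+O(1)=\tfrac14s_1j_0E|X_2\Psi(X_1)|+O(1).$$
The last expectation is positive because $\Psi(x)/x\to1$. This proves (A.11).

*Step 2: Part (a).* At least $p/2$ columns of $X$ are standard normal and independent of $y$ and the important covariates. Condition on the latter variables, which determine $\hat\theta$. The derivatives of $L$ at $\hat\theta$ for these columns in component 1 are then independent $N(0,\mathbb P_n\hat\psi_1^2/n)$ variables, where $\hat\psi_1$ is the mean score at $\hat\theta$.

Since $\max_i|\hat\psi_{1i}-\psi_{1i}|\le T\delta\to0$, we have $\mathbb P_n\hat\psi_1^2\ge c$. The largest of these derivatives therefore exceeds $c\sqrt{\log N/n}$. If $s/n\ge\sqrt{\log N/n}$, then (A.11) also applies. In either case, some null molecular coefficient has a derivative exceeding $c\lambda_*$.

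Changing this coefficient leaves $R=0$, and $\rho(t)\le\lambda_1t$. For $\lambda_1\le c\lambda_*$, an arbitrarily small change in the appropriate direction decreases $F$.

*Step 3: Part (b).* Take $r_1$ from Lemma 4 with $\eta=1/(4C_0)$. Suppose that a global maximizer $\theta$ has the true support and $\|\theta-\theta^0\|\le\min(1/2,r_1/2)$. Its nonzero coefficients are all at least $1/2$ in absolute value.

Let $\theta^\dagger$ be obtained from $\theta$ by setting $\vartheta_2=0$. Keeping only the first component in the density, and using (A.2), gives
$$L(\theta^\dagger)\le C+C\,\mathbb P_n(y-W\vartheta_1)^2\le C.$$
Also $L(\theta)\ge-C$ and $R(\theta)=R(\theta^\dagger)=0$. Global optimality therefore requires
$$(s_1+1)\rho(1/2)\le C.\tag{A.12}$$
For MCP, this forces $\lambda_1\le C/\sqrt s$, so $\rho$ is constant on $[1/2,\infty)$ for large $n$. The other penalties in (b) have this property by assumption.

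The penalties at $\theta$ and $\hat\theta$ are now equal, so $L(\theta)\le L(\hat\theta)$. Apply Lemma 4 to $u=\theta-\hat\theta\in\mathcal U$, for which $\mathcal N=\|u\|$ and $u'\nabla L(\hat\theta)=0$. It gives $\theta=\hat\theta$.

By (C6), changing $\alpha_{12}$ from zero to $t$ changes $L(\hat\theta)$ by at most $t\hat g+Ct^2$. At $t=-\hat g/(2C)$, the point remains in $\Theta$, and (A.11) shows that $L$ decreases by at least $c(s/n)^2$. By (A.12), the penalty increases by at most $C/s$. Global optimality thus implies $s^3\le Cn^2$. This is a contradiction when $s$ exceeds a sufficiently large multiple of $n^{2/3}$.

None of the events used in Steps 1–3 depends on the tuning parameters or on $\rho$. The conclusions therefore hold simultaneously for all of them. ∎
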